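# A short convergence proof for control parameterization with a bound constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonlinear optimal control problems with a scalar control and an upper bound, where the optimal control is continuous and consists of a smooth interior arc followed by a boundary arc. We give a short, self-contained proof of Alt's theorem that continuous piecewise polynomial controls of degree $k$ approximate the solution, its multipliers and the junction point uniformly with order $k+1$. We assume data of class $C^{k+2}$, the strict Legendre-Clebsch condition, a nontangential junction and coercivity of the second variation. Alt's statement uses a coercivity condition on overlapping intervals, intended to be stronger than the last assumption. We prove that it implies this assumption if the overlap is short relative to the coercivity constant, and that without such a proviso the statement is false.

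**Keywords:** optimal control, bound constraints, control parameterization, Galerkin method, Brouwer's theorem.

## 1. Introduction

An optimal control typically has a corner where it reaches a bound, and this limits the order of methods that ignore the position of the corner. For instance, Dontchev, Hager, Veliov (2000) obtain order two for a class of Runge-Kutta schemes, assuming coercivity and a control whose derivative has bounded variation. Error bounds for methods of higher degree, which depend on the smoothness of the solution, are given in Hager et al. (2016) and Choi, Choi (2019).

Alt (2003) makes the junction point an unknown, continues the two arcs to fixed overlapping intervals, and parameterizes the controls as in Sirisena, Chou (1979). His main result, Theorem 6.2, asserts uniform convergence of order $k+1$ for polynomials of degree $k$. His proof, the only one known to us, applies an abstract approximation theorem (Malanowski, Büskens, Maurer, 1997, Felgenhauer, 1999) to the full optimality system. Its hypotheses are checked through auxiliary quadratic control problems, uniform surjectivity of their constraints and discrete coercivity.

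The proof given here needs none of these tools. Four initial value problems reduce the system to an equation for the interior control and a scalar equation for the junction point. The linearization of the first equation is an injective compact perturbation of multiplication by a positive function, so its Galerkin approximation is stable. Brouwer's theorem, applied on a set of diameter $O(h^{k+1})$, then gives existence and the error bound together. We linearize only at the exact solution, never differentiate a discrete control, and allow arbitrary meshes.

Several ideas are borrowed. That a shift of the junction has no first-order effect is observed in Alt (2003), from which we also take the continuation argument in Lemma 3.2 and the update of the junction point. The formula for the linearization is the standard one for a reduced Hessian (see, e.g., Feng, Zhang, 2026). Lemma 4.1 is a weighted form of the maximum norm bound for the $L^2$ projection due to de Boor (1976); for the splitting in its proof see also Crouzeix, Thomée (1987). Stability by compactness is classical for projection methods (Krasnosel'skii et al., 1972), as is the use of Brouwer's theorem for Galerkin equations (Douglas, Dupont, 1975). All the lemmas are proved below.

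We prove Alt's full conclusion under his basic second-order condition (C5). His Theorem 6.2 lists instead a condition $(\widetilde{\mathrm{C5}})_N$, the discrete form of one that he introduces as stronger than (C5). It does imply (C5) when the overlap is short relative to its constant. Without this proviso both the implication and the printed theorem fail, so a correction of the hypothesis is unavoidable.

Section 2 states the problem and the optimality system, and Section 3 reduces and linearizes that system. Section 4 describes the discretization, and Section 5 proves the theorem. Section 6, on which the proof does not depend, contains the comparison with the printed statement.

## 2. Optimality conditions

The problem is

$$
\text{(OC)}\qquad \min\ J(x,u)=\int_{t_a}^{t_f}\varphi(x,u)\,dt+\phi(x(t_f))
$$

subject to

$$
\dot x=\psi(x,u),\qquad x(t_a)=a,\qquad u\le b,
$$

with $x\in W^{1,\infty}(t_a,t_f;\mathbb R^n)$ and $u\in L^\infty(t_a,t_f;\mathbb R)$. Let $H=\varphi+\lambda^T\psi$. The gradients $H_x$ and $\phi_x$ are written as columns. We fix integers $k\ge1$ and $p\ge k+1$, and assume the following throughout.

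**(C1)** $(\tilde x,\tilde u)$ is a local solution with multipliers $\tilde\lambda\in W^{1,\infty}$ and $\tilde\mu\in L^\infty$. Thus, along the solution,

$$
\dot{\tilde\lambda}=-H_x,\quad \tilde\lambda(t_f)=\phi_x,\quad H_u+\tilde\mu=0,\quad \tilde\mu\ge0,\quad \tilde\mu(\tilde u-b)=0 .
$$

**(C2)** $\varphi$, $\phi$ and $\psi$ are of class $C^{p+1}$.

**(CS)** $\tilde u$ is continuous. For some $\tilde s\in(t_a,t_f)$ it is of class $C^p$ on $[t_a,\tilde s]$, less than $b$ on $[t_a,\tilde s)$, and equal to $b$ on $[\tilde s,t_f]$.

**(C3)** $H_{uu}(\tilde x,\tilde u,\tilde\lambda)>0$ on $[t_a,\tilde s]$.

**(C4)** The left derivative $\beta$ of $\tilde u$ at $\tilde s$ is not zero.

By (C3) and the implicit function theorem, the equation $H_u=0$ determines $u$ as a $C^p$ function of $(x,\lambda)$ near the junction. Inserting this function into the state and adjoint equations continues the interior arc to an interval $I_1=[t_a,\sigma_1]$ on which $H_u=0$ and $H_{uu}>0$. Inserting $u=b$ continues the boundary arc to an interval $I_2=[\sigma_2,t_f]$. We fix such intervals, with $t_a<\sigma_2<\tilde s<\sigma_1<t_f$.

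Denote the continued arcs by $(\tilde x_i,\tilde u_i,\tilde\lambda_i)$, $i=1,2$, and put $\tilde\mu_2=-H_u(\tilde x_2,b,\tilde\lambda_2)$. All these functions are of class $C^p$. Together with $s=\tilde s$ they solve the following system, in which functions with index $i$ are defined on $I_i$:

$$
\begin{aligned}
\dot x_1&=\psi(x_1,u_1), & x_1(t_a)&=a,\\
\dot x_2&=\psi(x_2,u_2), & x_2(s)&=x_1(s),\\
\dot\lambda_2&=-H_x(x_2,u_2,\lambda_2),\quad & \lambda_2(t_f)&=\phi_x(x_2(t_f)),\\
\dot\lambda_1&=-H_x(x_1,u_1,\lambda_1), & \lambda_1(s)&=\lambda_2(s),
\end{aligned}\tag{1}
$$

$$
u_2\equiv b,\qquad u_1(s)=b,\tag{2}
$$

$$
H_u(x_1,u_1,\lambda_1)=0,\qquad H_u(x_2,u_2,\lambda_2)+\mu_2=0.\tag{3}
$$

We write $z=(x_1,u_1,x_2,u_2,\lambda_1,\lambda_2,\mu_2)$. As in Alt (2003), errors are measured in the $C^1$ norm for $x_i,\lambda_i$ and in the maximum norm for $u_i,\mu_2$. The sum of these norms and $|s|$ is denoted by $\|(z,s)\|$.

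The symbol $\langle\cdot,\cdot\rangle$ is the $L^2$ product. For functions, $O(\cdot)$ refers to the $L^\infty$ norm unless stated otherwise. Constants, written $c$ or implied by $O(\cdot)$, do not depend on the mesh or on the variables being estimated.

## 3. Regularity

For $v\in L^2(I_1)$ put $v_1=v$ and $v_2=0$. The linearization of (1) with the junction held at $\tilde s$ is

$$
\begin{aligned}
\dot\xi_i&=\psi_x\xi_i+\psi_uv_i, & \xi_1(t_a)&=0, & \xi_2(\tilde s)&=\xi_1(\tilde s),\\
-\dot\eta_i&=H_{xx}\xi_i+H_{xu}v_i+\psi_x^T\eta_i,\quad & \eta_2(t_f)&=\phi_{xx}\xi_2(t_f),\quad & \eta_1(\tilde s)&=\eta_2(\tilde s),
\end{aligned}\tag{4}
$$

with coefficients evaluated along the $i$-th arc. These equations determine $\xi_1,\xi_2,\eta_2,\eta_1$, in this order. On $I_1$ define

$$
A=H_{uu}>0,\qquad Kv=H_{ux}\xi_1+\psi_u^T\eta_1,\qquad Lv=Av+Kv .
$$

The map $v\mapsto(\xi_1,\eta_1)$ is bounded from $L^2$ to $W^{1,2}$. Hence $K:L^2(I_1)\to C(I_1)$ is compact by the Arzelà-Ascoli theorem, and $L$ is bounded on $L^2$ and on $L^\infty$.

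**LEMMA 3.1** *Let $u\in L^\infty(I_1)$ and $s\in\mathbb R$, with $\rho=\|u-\tilde u_1\|_\infty+|s-\tilde s|$ sufficiently small. Then (1), with $u_1=u$ and $u_2=b$, has a unique solution. It depends continuously on $(u,s)$ and differs from $(\tilde x_i,\tilde\lambda_i)$ by $O(\rho)$ in $W^{1,\infty}$. Moreover,*

$$
G(u,s):=H_u(x_1,u,\lambda_1)=L(u-\tilde u_1)+O(\rho^2).\tag{5}
$$

*Proof.* Read from top to bottom, (1) consists of four initial value problems. The two reference arcs meet at $\tilde s$, so their values at $s$ differ by $O(\rho)$. Each problem in turn is therefore an $O(\rho)$ perturbation, in its right-hand side and initial value, of a problem solved by the corresponding reference function. Lipschitz dependence of solutions on the data gives all assertions except (5).

Between $s$ and $\tilde s$, both triples $(x_i,u_i,\lambda_i)$ lie within $O(\rho)$ of the same point $(\tilde x(\tilde s),b,\tilde\lambda(\tilde s))$. So $x_1-x_2$ and $\lambda_1-\lambda_2$ have derivatives $O(\rho)$ there. They vanish at $s$, and hence are $O(\rho^2)$ at $\tilde s$.

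By this and Taylor's formula, the differences $x_i-\tilde x_i$ and $\lambda_i-\tilde\lambda_i$ satisfy every equation of (4), with $v=u-\tilde u_1$, up to $O(\rho^2)$. Gronwall's inequality, applied in the same order as before, shows that they equal $\xi_i+O(\rho^2)$ and $\eta_i+O(\rho^2)$. Expanding $H_u$ about the first reference arc, where it vanishes, gives (5). ■

Put $q_i=\xi_i^TH_{xx}\xi_i+2v_iH_{ux}\xi_i+H_{uu}v_i^2$. The second variation is

$$
\Omega(v)=\frac12\int_{t_a}^{\tilde s}q_1\,dt+\frac12\int_{\tilde s}^{t_f}q_2\,dt+\frac12\,\xi_2(t_f)^T\phi_{xx}\xi_2(t_f),\tag{6}
$$

and Alt's basic second-order condition reads as follows.

**(C5)** There is $\gamma>0$ with $\Omega(v)\ge\gamma\int_{t_a}^{\tilde s}v^2\,dt$ for all $v\in L^2(I_1)$.

**LEMMA 3.2** *If (C5) holds, then $L$ is injective on $L^2(I_1)$.*

*Proof.* By (4), $\frac{d}{dt}(\eta_1^T\xi_1)=v\,Lv-q_1$ and $\frac{d}{dt}(\eta_2^T\xi_2)=-q_2$. Integrating over $[t_a,\tilde s]$ and $[\tilde s,t_f]$, respectively, and adding gives

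$$
\int_{t_a}^{\tilde s}v\,Lv\,dt=2\,\Omega(v).
$$

Let $Lv=0$. Then $v=0$ on $[t_a,\tilde s]$ by (C5), and (4) gives in turn $\xi_1(\tilde s)=0$, $\xi_2=0$, $\eta_2=0$ and $\eta_1(\tilde s)=0$. Substituting $v=-A^{-1}(H_{ux}\xi_1+\psi_u^T\eta_1)$ into (4) yields a homogeneous linear differential equation for $(\xi_1,\eta_1)$ on $I_1$, with zero data at $\tilde s$. Thus $\xi_1=\eta_1=0$, and $v=0$. ■

## 4. Discretization by control parameterization

Divide each of $I_1$ and $I_2$ into $N$ cells. We require only that the largest cell length $h$ tend to zero as $N\to\infty$. Let $U_N^{(i)}$ be the space of continuous functions on $I_i$ that are polynomials of degree at most $k$ on each cell. Let $\Delta_N$ denote interpolation at $k+1$ equidistant points of each cell, endpoints included. Then

$$
f-\Delta_Nf=O(h^{k+1})\qquad\text{for each fixed } f\in C^{k+1}(I_i).\tag{7}
$$

The discretized system, written $F_N(z,s)=0$ in Alt (2003), consists of (1), (2) and the Galerkin form of (3):

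$$
\begin{aligned}
u_1&\in U_N^{(1)}, & \langle H_u(x_1,u_1,\lambda_1),w\rangle&=0\quad\forall w\in U_N^{(1)},\\
\mu_2&\in U_N^{(2)},\quad & \langle H_u(x_2,u_2,\lambda_2)+\mu_2,w\rangle&=0\quad\forall w\in U_N^{(2)}.
\end{aligned}\tag{8}
$$

For a function $f$ on $I_i$ we use the seminorm

$$
|f|_N=\max\{\langle f,w\rangle : w\in U_N^{(i)},\ \|w\|_1\le1\}\le\|f\|_\infty .
$$

**LEMMA 4.1** *Let $A$ be any positive continuous function on $I_i$. For large $N$, $\|v\|_\infty\le c\,|Av|_N$ for all $v\in U_N^{(i)}$.*

*Proof.* For $v\ne0$ we construct a nonzero $w\in U_N^{(i)}$, supported in at most two adjacent cells, such that

$$
\langle v,w\rangle\ge\kappa\,\|v\|_\infty\|w\|_1,\tag{9}
$$

where $\kappa>0$ depends only on $k$. This suffices. Indeed, if $\omega$ is the modulus of continuity of $A$, then freezing $A$ at a point of the support gives

$$
\langle Av,w\rangle\ge(\kappa\min A-\omega(2h))\,\|v\|_\infty\|w\|_1 .
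$$

Let $\mathcal P_0$ be the space of polynomials of degree at most $k$ that vanish at $0$ and $1$. Let $\ell(t)$ be $t$ minus its $L^2(0,1)$ projection onto $\mathcal P_0$, and let $\ell^*(t)=\ell(1-t)$. These two polynomials are orthogonal to $\mathcal P_0$ and have the same norm. They are not proportional, because $\ell(0)=0$ and $\ell(1)=1$. Hence

$$
\delta:=\|\ell\|_2^2-|\langle\ell,\ell^*\rangle|>0 .
$$

Transfer $\ell$ and $\ell^*$ affinely to each cell $[t_j,t_{j+1}]$, and write there

$$
v=v(t_j)\,\ell^*+v(t_{j+1})\,\ell+r .
$$

The remainder $r$ vanishes at all nodes.

If $\|r\|_\infty\ge\frac12\|v\|_\infty$, take $w=r$ on a cell where $|r|$ attains its maximum, and $w=0$ elsewhere. By orthogonality, scaling and the equivalence of norms on polynomials, $\langle v,w\rangle=\|w\|_2^2\ge c_k\|w\|_\infty\|w\|_1$ with $c_k>0$. This gives (9).

Otherwise $m:=\max_j|v(t_j)|\ge\|v\|_\infty/(4\|\ell\|_\infty)$. Changing the sign of $v$ if necessary, choose $j$ with $v(t_j)=m$. Take $w=\ell$ on the cell to the left of $t_j$, $w=\ell^*$ on the cell to the right, and $w=0$ elsewhere. (At an endpoint of $I_i$ only one of these cells occurs.) Such a cell, of length $d$, contributes at least $\delta md$ to $\langle v,w\rangle$ and exactly $d\,\|\ell\|_{L^1(0,1)}$ to $\|w\|_1$. This again gives (9). ■

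## 5. Convergence analysis

**LEMMA 5.1** *Let (C5) hold. For large $N$ and every $f\in L^\infty(I_1)$ there is exactly one $R_Nf\in U_N^{(1)}$ with*

$$
\langle LR_Nf-f,w\rangle=0\qquad\forall w\in U_N^{(1)},
$$

*and $\|R_Nf\|_\infty\le c\,\|f\|_\infty$.*

*Proof.* The linear system is square, so it suffices to prove $\|v\|_\infty\le c\,|Lv|_N$ on $U_N^{(1)}$ for large $N$. If this fails, then along a subsequence there are $v_N\in U_N^{(1)}$ with

$$
\|v_N\|_\infty=1,\qquad |Lv_N|_N\to0,\qquad v_N\rightharpoonup v\ \text{ in } L^2 .
$$

For every smooth $w$, (7) gives $\langle Lv,w\rangle=\lim\langle Lv_N,\Delta_Nw\rangle=0$. So $v=0$ by Lemma 3.2. As $K$ is compact, $\|Kv_N\|_\infty\to0$. Hence $|Av_N|_N\to0$, contrary to Lemma 4.1. ■

**THEOREM 5.1** *Assume (C1)–(C5) and (CS), with $k\ge1$ and $p\ge k+1$. For all large $N$, system (1), (2), (8) has a solution $(z_N^*,s_N^*)$ satisfying*

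$$
\|(z_N^*,s_N^*)-(\tilde z,\tilde s)\|\le c\,h^{k+1},
$$

*with $c$ independent of $N$.*

*Proof.* Since $R_NL$ is the identity on $U_N^{(1)}$, the function $\hat u=R_NL\tilde u_1$ satisfies

$$
\hat u-\tilde u_1=(R_NL-\mathrm{id})(\tilde u_1-\Delta_N\tilde u_1).
$$

By (7) and Lemma 5.1 there is a constant $c_0>0$ with $\|\hat u-\tilde u_1\|_\infty\le\varepsilon:=c_0h^{k+1}$. The set

$$
D=\{(u,s)\in U_N^{(1)}\times\mathbb R:\ \|u-\tilde u_1\|_\infty\le2\varepsilon,\ \ |\beta|\,|s-\tilde s|\le3\varepsilon\}
$$

is finite-dimensional, compact and convex, and it contains $(\hat u,\tilde s)$. On $D$ we have $\rho=O(\varepsilon)$. So for large $N$, Lemma 3.1 allows us to define a continuous map $T(u,s)=(u^+,s^+)$ on $D$ by

$$
u^+=u-R_NG(u,s),\qquad s^+=s-\frac{u(s)-b}{\beta}.
$$

From (5) and $\tilde u_1(s)=b+\beta(s-\tilde s)+O(\varepsilon^2)$ we obtain

$$
u^+=\hat u+O(\varepsilon^2),\qquad \beta(s^+-\tilde s)=\tilde u_1(s)-u(s)+O(\varepsilon^2).\tag{10}
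$$

For large $N$ both remainders are at most $\varepsilon$, and then $T(D)\subset D$. By Brouwer's theorem, $T$ has a fixed point $(u,s)\in D$.

At this point $u(s)=b$ and $R_NG(u,s)=0$. So (1), (2) and the first line of (8) hold with $u_1=u$ and $u_2=b$. The errors in $u_1$ and $s$ are $O(\varepsilon)$ by the definition of $D$. The functions $x_i,\lambda_i$ are of class $C^1$ because $u$ is continuous, and their errors in that norm are $O(\varepsilon)$ by Lemma 3.1.

Finally, the second line of (8) defines $\mu_2$ as the $L^2$ projection onto $U_N^{(2)}$ of

$$
f=-H_u(x_2,b,\lambda_2)=\tilde\mu_2+O(\varepsilon).
$$

Lemma 4.1 with $A=1$ and (7) give

$$
\|\mu_2-\Delta_N\tilde\mu_2\|_\infty\le c\,|f-\Delta_N\tilde\mu_2|_N=O(\varepsilon).
$$

Using (7) once more, $\mu_2=\tilde\mu_2+O(\varepsilon)$. ■

## 6. Comparison with the original statement

Let $B$ be the form (6) with its two integrals extended to $I_1$ and $I_2$. Let $B_N$ be the same form with $\Delta_N\tilde u_i$ in place of $\tilde u_i$ in the second derivatives of $H$. The condition listed in Theorem 6.2 of Alt (2003) is:

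$(\widetilde{\mathrm{C5}})_N$ There is $\bar\gamma>0$ with $B_N(v)\ge\bar\gamma\|v\|_2^2$ for all large $N$ and all $v\in U_N^{(1)}$.

**LEMMA 6.1** *There is a constant $M$, the same for all sufficiently short overlaps $[\sigma_2,\sigma_1]$, with the following property. If $(\widetilde{\mathrm{C5}})_N$ holds and $M(\sigma_1-\sigma_2)<\bar\gamma$, then (C5) holds, and so does the conclusion of Theorem 5.1.*

*Proof.* For smooth $v$ we have $B(v)=\lim B_N(\Delta_Nv)\ge\bar\gamma\|v\|_2^2$. By density, $B(v)\ge\bar\gamma\|v\|_2^2$ on $L^2(I_1)$.

Since $\Omega(v)$ depends only on the restriction of $v$ to $[t_a,\tilde s]$, we may assume that $v=0$ beyond $\tilde s$. Then $B(v)-\Omega(v)$ consists of integrals of $\frac12\xi_i^TH_{xx}\xi_i$ over intervals of total length $\sigma_1-\sigma_2$. By Gronwall's inequality the integrands are bounded by $M\|v\|_2^2$, and a constant $M$ valid for one overlap is valid for all smaller ones. Thus (C5) holds with $\gamma=\bar\gamma-M(\sigma_1-\sigma_2)$. ■

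The next example shows that $(\widetilde{\mathrm{C5}})_N$ alone does not even imply convergence.

**EXAMPLE 6.1** Choose smooth functions $g\le0$ and $\chi\ge0$, supported in $(-1,-\frac12)$ and $(-\frac12,\frac12)$, respectively, with $\int g^2=\int\chi=1$ and $\chi(0)>0$. Consider

$$
\min\ \frac12\int_{-1}^1\big((u-t)^2+\chi(t)y^2\big)\,dt-y(1)^2,\qquad \dot y=g(t)(u-t),\quad y(-1)=0,\quad u\le0 .
$$

This has the form (OC) when $t$ is included among the states.

For $t\ge-\frac12$ the state $y$ equals $Y=\langle g,u-t\rangle$. By the Cauchy-Schwarz inequality and $u\le 0$,

$$
J=\frac12\int_{-1}^1(u-t)^2\,dt-\frac12Y^2\ge\frac12\int_0^1t^2\,dt .
$$

Equality holds for $\tilde u=\min(t,0)+g$, which is therefore optimal. The adjoint of $y$ equals $-Y$ on the support of $g$, so

$$
H_u=u-t-Yg .\tag{11}
$$

Conditions (C1)–(C4) and (CS) hold for every $p$, with $\tilde s=0$, $\tilde u_1=t+g$ and $\tilde\mu=\max(t,0)$.

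Take any overlap inside $(-\frac12,\frac12)$, and put $\nu=\int_{\sigma_2}^{\sigma_1}\chi\,dt\in(0,1]$. Then

$$
2B_N(v)=\|v\|_2^2-(1-\nu)\langle g,v\rangle^2\ge\nu\|v\|_2^2,
$$

so $(\widetilde{\mathrm{C5}})_N$ holds.

Formula (11) remains valid for system (1), for every $s$ in the overlap. Let $P_N$ be the $L^2$ projection onto $U_N^{(1)}$. Then (8) gives $u_1-t=YP_Ng$, and hence $Y=Y\|P_Ng\|_2^2$. Since $g$ is not a piecewise polynomial, $\|P_Ng\|_2<1$, and so $Y=0$. Every discrete solution therefore has $u_1=t$, and its control error is $\|g\|_\infty$ for all $N$.

**REMARK 6.1** Alt defines his spaces by polynomial pieces on closed cells and gives them the norm of $C$, as we have done. His count of $(k+1)N$ Galerkin equations, however, corresponds to elements that may jump at the nodes. Theorem 5.1 also holds for those elements, with two adjustments. The norm of $W^{1,\infty}$ replaces that of $C^1$, and $u_1(s)=b$ is read as $b\in u_1[s]$, where $u[s]$ is the closed interval between $u(s-)$ and $u(s+)$. Away from the nodes this is the same equation.

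To see this, note that the first case in the proof of Lemma 4.1 now applies with $r=v$, and that the other lemmas are unchanged. With $u[s]$ in place of $u(s)$, the map $T$ is set-valued, with nonempty compact convex values. Its graph is closed, because for $(u_j,s_j)\to(u,s)$ in $D$ the numbers $u_j(s_j\pm)$ accumulate only at $u(s-)$ or $u(s+)$. The estimates (10) hold for each value, so $T(D)\subset D$. By the theorem of Kakutani (1941), such a map of a nonempty compact convex set in finite dimensions has a fixed point. The rest of the proof is the same.

For discontinuous elements, this reading of the junction equation is necessary.

**EXAMPLE 6.2** Minimize $\frac12\int_{-1}^1(u-f(t))^2dt$ subject to $u\le0$, where $f(t)=t+t^3$ and $t$ is the only state. All assumptions of Theorem 5.1 hold, with $\tilde s=0$. Take discontinuous elements of degree $k=2$ on a uniform mesh of $I_1$ with spacing $d\le1$ and a node at $0$. For rational $\sigma_1$ such meshes occur for infinitely many $N$.

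By (8), $u_1$ is the cellwise $L^2$ projection of $f$. On each cell $f-u_1$ is the monic cubic Legendre polynomial of that cell, so $|f-u_1|\le d^3/20$. Hence $u_1$ has no zero with $|t|\ge d$. On $[0,d]$,

$$
u_1(t)=\tfrac1{20}d^3+\big(1-\tfrac35d^2\big)t+\tfrac32d\,t^2>0,
$$

and by symmetry the piece on $[-d,0]$ is negative. Thus $u_1$ jumps across the bound, and none of its one-sided values equals it.

## References

Alt, W. (2003) Approximation of optimal control problems with bound constraints by control parameterization. *Control and Cybernetics*, **32**, No. 3.

de Boor, C. (1976) A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Mathematics of Computation*, **30**, 765–771.

Choi, W. and Choi, Y.-P. (2019) A sharp error analysis for the discontinuous Galerkin method of optimal control problems. arXiv:1905.12816.

Crouzeix, M. and Thomée, V. (1987) The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces. *Mathematics of Computation*, **48**, 521–532.

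Dontchev, A.L., Hager, W.W. and Veliov, V.M. (2000) Second-order Runge-Kutta approximations in control constrained optimal control. *SIAM Journal on Numerical Analysis*, **38**, 202–226.

Douglas, J., Jr. and Dupont, T. (1975) A Galerkin method for a nonlinear Dirichlet problem. *Mathematics of Computation*, **29**, 689–696.

Felgenhauer, U. (1999) *Discretization of optimal control problems under stable optimality conditions.* Habilitation thesis, Technical University Cottbus.

Feng, Y. and Zhang, H. (2026) Convergence analysis of Newton methods for nonlinear optimal control problems. arXiv:2609.30117.

Hager, W.W., Hou, H., Mohapatra, S. and Rao, A.V. (2016) Convergence rate for a Radau hp collocation method applied to constrained optimal control. arXiv:1605.02121.

Kakutani, S. (1941) A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, **8**, 457–459.

Krasnosel'skii, M.A., Vainikko, G.M., Zabreiko, P.P., Rutitskii, Ya.B. and Stetsenko, V.Ya. (1972) *Approximate Solution of Operator Equations.* Wolters-Noordhoff, Groningen.

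Malanowski, K., Büskens, C. and Maurer, H. (1997) Convergence of approximations to nonlinear optimal control problems. In: Fiacco, A.V., ed., *Mathematical Programming with Data Perturbations*, Lecture Notes in Pure and Applied Mathematics, **195**. Marcel Dekker, 253–284.

Sirisena, H.R. and Chou, F.S. (1979) Convergence of the control parameterization Ritz method for nonlinear optimal control problems. *Journal of Optimization Theory and Applications*, **29**, 369–382.
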